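# How short can a tempering ladder be? Optimal scaling over log-concave and heavy-tailed densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal scaling theory of Metropolis-coupled MCMC and Simulated Tempering tunes the spacing between powers of the target. We optimise the intermediate densities as well. The two ends are $d$-fold products of log-concave densities. The intermediate densities may be any log-concave densities or, more generally, any densities $W^{-(d+\nu)}$ with $W$ convex and $\nu\ge1$. When $\nu/(d+\nu)$ converges, we find the exact limit of the minimal number of temperatures divided by $\sqrt d$, at every fixed acceptance rate. Heavy tails can reduce the order $\sqrt d$ if and only if the hot marginal is an increasing affine image of the cold one. In all other cases, assuming exact resampling between temperature moves, the ladders with the shortest round trips still have acceptance rate 0.234.

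## 1. Introduction

Metropolis-coupled Markov chain Monte Carlo (MCMCMC) [13] and Simulated Tempering (ST) [18] join a target density $\pi_0$ on $\mathbb R^d$ to an easier density $\pi_N$ through a *ladder* of *rungs* $\pi_0,\dots,\pi_N$. MCMCMC keeps one state on each rung and proposes swaps. ST keeps a single state and proposes to change its rung. In stationarity, and with exact normalising constants for ST, moves between $\pi$ and $\pi'$ are accepted at the rates

$$ACC_{MC}=\iint \pi(x)\pi'(y)\wedge\pi'(x)\pi(y)\,dx\,dy,\qquad ACC_{ST}=\int\pi\wedge\pi' .\tag{1}$$

Atchadé, Roberts and Rosenthal [1] studied product targets with rungs proportional to $\pi_0^\beta$. They found that the best spacing has order $d^{-1/2}$ and acceptance rate 0.234, and that ST is then twice as efficient as MCMCMC. Their Section 5.4 suggests that rungs other than powers might do better. We ask how much better.

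Some restriction on the rungs is needed. The mixtures $(1-t)\pi_0+t\pi_N$ give a ladder of bounded length, but they only move the difficulty inside the rungs. We allow every rung whose density is a power $W^{-(d+\nu)}$ of a convex function, with $\nu\ge1$. This class contains all log-concave densities, the Student densities with at least one degree of freedom, and the corresponding Tsallis ensembles of convex energies. Its members satisfy isoperimetric inequalities of the kind used to prove mixing of local samplers [9]. The rungs need not be products, or functions of the target's energy.

For log-concave product ends, Theorem 1 gives a lower bound for all such ladders, and a construction that attains it. The answer has two parts: the cost of changing the entropy of the marginal, and the cost of changing its shape. Heavy tails can remove the first cost, but they leave the second unchanged. Theorem 2 treats the exceptional case of a pure change of scale.

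### 1.1. Toy Example

Let $\pi_0=N(0,I_d)$ and $\pi_N=N(0,4I_d)$, and consider rungs proportional to

$$e^{-|x|^2/s},\qquad e^{-|x|/s},\qquad (1+|x|/s)^{-(d+\nu)}.$$

For large $d$ and $\nu$, the variances of $\log|X|$ are about $1/(2d)$, $1/d$ and $1/d+1/\nu$. This suggests that the second family should be twice as efficient as powers, and that the third should have an unbounded advantage.

Both gains are real, and our lower bounds show that they are the best possible for their classes. But the unbounded gain is special to targets whose shape is unchanged by heating. It disappears for a product of Gamma densities of shape greater than one.

## 2. Optimal Ladders

For $1\le\nu<\infty$, let $\mathcal C_\nu$ be the set of probability densities $W^{-(d+\nu)}$ with $W:\mathbb R^d\to(0,\infty]$ convex. Let $\mathcal C_\infty$ be the set of log-concave densities. These classes, due to Borell [6], grow as $\nu$ decreases.

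Fix log-concave probability densities $f,g$ on $\mathbb R$. We consider ladders with

$$\pi_0=f^{\otimes d},\qquad \pi_N=g^{\otimes d},\qquad \pi_j\in\mathcal C_\nu\ \text{ for all }j,\tag{2}$$

where $\nu=\nu_d\in[1,\infty]$. Fix either algorithm and write $a_j=ACC(\pi_{j-1},\pi_j)$. Let $N_d(a)$ be the least $N$ for which some such ladder has all $a_j\ge a$.

To compare ladders with unequal rates, we use the reset model of [1, Section 5.1], in which states are redrawn exactly between temperature moves. ST proposes each neighbouring rung with probability $1/2$. MCMCMC proposes all even or all odd swaps, with probability $1/2$ each. The rung of a tagged state is then a symmetric random walk, with mean round-trip time

$$R=2(N+1)\sum_{j=1}^N 1/a_j\ \ge\ 2\,\Xi^2,\qquad \text{where }\Xi=\sum_{j=1}^N a_j^{-1/2}.\tag{3}$$

Let $R_d$ be the infimum of $R$ over ladders satisfying (2).

For a density $q$ on $\mathbb R$, let $F_q$ and $Q_q$ be its distribution and quantile functions, and put

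$$\psi_q(u)=-\log q(Q_q(u)),\qquad 0<u<1.$$

A density $q$ is log-concave exactly when its support is an interval and $e^{-\psi_q}$ is concave [3]. In that case

$$|\psi_q'(u)|\le \frac1{u(1-u)},\tag{4}$$

so $\psi_q\in L^2(0,1)$. With $\Delta=\psi_g-\psi_f$ and $\bar\Delta=\int_0^1\Delta$, define

$$D_\theta^2=\int_0^1(\Delta-\bar\Delta)^2+\theta\,\bar\Delta^2 .\tag{5}$$

Here $\bar\Delta$ is the difference of the entropies of $g$ and $f$. The first term vanishes exactly when $g$ is an increasing affine image of $f$.

Finally, let

$$\ell(a)=\sqrt2\,\Phi^{-1}(1-a/2)\ \text{ for MCMCMC},\qquad \ell(a)=2\,\Phi^{-1}(1-a/2)\ \text{ for ST}.$$

Since $u^2\Phi(-u)$ is strictly log-concave for $u>0$, the function $a\,\ell(a)^2$ has a unique maximiser $a_*\doteq0.234$. Its maximum $E_*$ is about $0.663$ for MCMCMC, and is exactly twice as large for ST.

### 2.1. Main Result

**Theorem 1.** *Assume (2), and suppose that $\nu/(d+\nu)\to\theta\in[0,1]$, where the ratio is 1 if $\nu=\infty$. For either algorithm, the following hold as $d\to\infty$.*

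*(a) For every $a\in(0,1)$, $N_d(a)/\sqrt d\to D_\theta/\ell(a)$.*

*(b) $R_d/d\to 2D_\theta^2/E_*$.*

*(c) Suppose $D_\theta>0$, and take any ladders with $R/R_d\to1$. For each $\varepsilon>0$, the proportion of steps with $|a_j-a_*|>\varepsilon$ tends to zero.*

So whenever $D_\theta>0$, both the 0.234 rule and the factor two of [1] survive optimisation over the rungs. The theorem rests on two propositions, proved in Sections 3 and 4 under the same assumptions.

**Proposition 1.** *For each $\varepsilon>0$ and all large $d$, every ladder satisfying (2) with all $a_j>0$ obeys*

$$\sum_j\ell(a_j)+\varepsilon\,\Xi\ \ge\ (D_\theta-\varepsilon)\sqrt d .$$

**Proposition 2.** *For each $a\in(0,1)$, $\limsup N_d(a)/\sqrt d\le D_\theta/\ell(a)$.*

*Proof of Theorem 1.* Part (a) follows because $\ell$ is decreasing. For the upper bound in (b), use Proposition 2 with $a=a_*$. For the lower bound, $\ell(a)\le\sqrt{E_*/a}$ and Proposition 1 give $\Xi\ge(D_\theta-o(1))\sqrt{d/E_*}$. Now apply (3).

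In case (c), (3) forces $\Xi\sim D_\theta\sqrt{d/E_*}$. Proposition 1 then gives

$$\sum_j a_j^{-1/2}\big(\sqrt{E_*}-\sqrt{a_j}\,\ell(a_j)\big)=o(\sqrt d).$$

The bracket is nonnegative, and is bounded away from zero when $|a_j-a_*|>\varepsilon$. Such steps therefore contribute $o(\sqrt d)$ to $\Xi$, and number $o(\sqrt d)$. For $\varepsilon<a_*$, each other step contributes a bounded amount to $\Xi$, so the number of other steps has order $\sqrt d$. ∎

When $\theta=0$ and the two marginals have the same shape, the limits in Theorem 1 vanish. The next result, proved in Section 5, gives the correct order for a change of scale.

**Theorem 2.** *Assume (2) with $1\le\nu\le d$. Suppose that $g$ is the law of $\sigma X+b$ for $X\sim f$, where $\sigma>0$ and $\sigma\ne1$. For either algorithm, fixed $a\in(0,1)$ and large $d$,*

$$N_d(a)\asymp\sqrt\nu+\log d,\qquad R_d\asymp \nu+\log^2d ,$$

*with constants independent of $\nu$ and $d$.*

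### 2.2. Comparison with Powers of the Target

Let $f$ be log-concave and not uniform. Let $f_\beta\propto f^\beta$, and take $g=f_{\bar\beta}$ with $0<\bar\beta<1$. As in [1], put $I(\beta)=\mathrm{Var}_{f_\beta}(\log f)$.

Powers spaced by the rule of [1] have $R\sim2dL^2/E_*$, where $L=\int_{\bar\beta}^1\sqrt{I(\beta)}\,d\beta$. By Theorem 1, the largest possible improvement within $\mathcal C_\nu$ is the factor

$$L^2/D_\theta^2 .\tag{6}$$

The variance of $\psi_{f_\beta}$ on $(0,1)$ is $\beta^2I(\beta)$, the heat capacity per coordinate. The triangle inequality gives

$$D_\theta\ \ge\ D_0\ \ge\ \big|\bar\beta\sqrt{I(\bar\beta)}-\sqrt{I(1)}\big| .$$

**Corollary 1.** *In this setting, some choice of $\nu_d\ge1$ gives $R_d=o(d)$ if and only if $f_{\bar\beta}$ is an increasing affine image of $f$. In particular, if the heat capacities at the two ends differ, then $R_d\asymp d$ for every choice of $\nu_d\ge1$.*

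*Proof.* The classes are nested, so it suffices to apply Theorem 1(b) with $\nu=1$ and $\nu=\infty$. ∎

Earlier work in physics derived the optimal acceptance rate assuming constant heat capacity [16], and [1] showed that this assumption is unnecessary for that purpose. Corollary 1 shows that it matters greatly for the benefit of heavy tails.

### 2.3. Two Analytical Examples

Take $f\propto e^{-|x|^r}$ with $r\ge1$, as in [1, Section 2.4]. Then $\Delta\equiv r^{-1}\log(1/\bar\beta)$ and $L=r^{-1/2}\log(1/\bar\beta)$, so (6) equals $r/\theta$. Among log-concave ladders, powers are asymptotically optimal for the double exponential, and lose exactly a factor two for the Gaussian. With $\nu=1$, Theorem 2 reduces the round-trip time to order $\log^2d$.

Now take $f\propto x^\alpha e^{-x}$ on $(0,\infty)$, with $\alpha>0$. Then $f_{\bar\beta}$ is a Gamma density with a different shape parameter. Hence $D_0>0$, and no ladder in $\mathcal C_1$ improves on the order $d$.

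### 2.4. Relation to Previous Literature

The diffusion limit behind [1] was proved in [19], and non-reversible versions were analysed in [20, 21]. These papers keep a prescribed path of densities.

Optimisation of the path goes back to Gelman and Meng [12]. Whitfield, Bu and Straub [24] used Tsallis rungs in parallel tempering. Syed et al. [22] proved that a change of path can give an unbounded gain for Gaussians with distant means, and optimised over spline families numerically. Translations have $D_\theta=0$, which is consistent with their example.

The closest lower bound we know is that of Kalai and Vempala [14]. Under conditions on the schedule, they show that order $\sqrt d$ log-concave phases are needed for certain convex optimisation problems. Order bounds can also be obtained from concentration of the log-density [5, 11]. That route sees only the entropy term of (5). The shape term, which gives Corollary 1, and the exact dependence on the acceptance rate need other arguments.

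Our proof uses Knothe's map [15]. Keeping the remainder in its Jacobian inequality is a familiar idea in transport inequalities; see Cordero-Erausquelin [10] and the references there. The passage between log-concave densities and powers of convex functions is a form of Ball's construction [2].

## 3. The Lower Bound

We assign a number to each rung, in such a way that it changes by at most $\ell(a)+o(1)$ across a step with acceptance rate $a$. We do this first in one dimension, then for log-concave densities, and finally for $\mathcal C_\nu$.

Each rate in (1) is one minus a total variation (TV) distance, so it is defined for arbitrary probability measures. We use these consequences freely:

- Applying one Markov kernel to both arguments cannot decrease $ACC$, and $ACC_{MC}\le ACC_{ST}$.
- Moving one argument by $\varepsilon$ in TV changes $ACC$ by at most $2\varepsilon$.
- $ACC$ is upper semicontinuous under weak convergence.

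Also, TV distance along a path is at most half the integral of the square root of the Fisher information. For Gamma variables $G_k$ of shape $k\ge1$ and scale 1, this gives

$$TV(G_k,\sigma G_k)\le\tfrac12\sqrt k\,|\log\sigma|,\qquad TV(G_k/k,\,G_j/j)\le\tfrac12|\log(j/k)|.\tag{7}$$

### 3.1. A Sharp Inequality in One Dimension

Call a law $\gamma$ on $\mathbb R$ a *contraction* if $q=Q_\gamma\circ\Phi$ is 1-Lipschitz. For an integrable law $\gamma$, define its location by

$$m(\gamma)=q(0)\ \text{ for ST},\qquad m(\gamma)=\mathbb E\,q(Z/\sqrt2)\ \text{ for MCMCMC},$$

where $Z$ is standard normal.

**Lemma 1.** *If $\gamma_0,\gamma_1$ are contractions, then $|m(\gamma_1)-m(\gamma_0)|\le\ell(ACC(\gamma_0,\gamma_1))$.*

*Proof.* Assume $L=m(\gamma_1)-m(\gamma_0)>0$. For ST, each law puts mass at most $\Phi(-L/2)$ at or beyond the midpoint of the two medians. So $ACC\le2\Phi(-L/2)$, as required.

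For MCMCMC, let $Z,Z'$ be independent standard normals.

*Step 1: reduction to ranks.* Let $r$ be the density, with respect to $\gamma_0$, of the absolutely continuous part of $\gamma_1$. Let $r^*$ be its increasing rearrangement on $(0,1)$. Then

$$ACC=\iint r(x)\wedge r(y)\,\gamma_0(dx)\gamma_0(dy)=2\int_0^1B(u)\,du,\qquad B(u)=\int_0^ur^* .$$

We have $B(u)\le u$, and $B(u)\le\gamma_1(A)$ whenever $\gamma_0(A)\ge u$. Thus $B(\Phi(z))$ is at most the probability of each of the nested events $\{Z'\le z\}$ and $\{q_1(Z')\le q_0(z)\}$. It follows that

$$ACC\le1-2\,\mathbb P\big(Z'<Z,\ q_0(Z)<q_1(Z')\big).\tag{8}$$

*Step 2: isoperimetry.* Put $X=(Z+Z')/\sqrt2$ and $Y=(Z-Z')/\sqrt2$. The function $\omega(x)=(q_1-q_0)(x/\sqrt2)/\sqrt2$ is $\frac12$-Lipschitz, and $\mathbb E\,\omega(X)=L/\sqrt2$.

Suppose $Y=s>0$ and $\omega(x)>s$ for some $x$ within distance $s$ of $X$. Then $x/\sqrt2\in[Z',Z]$, so $q_1(Z')-q_0(Z)\ge\sqrt2(\omega(x)-s)>0$, and the event in (8) occurs.

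Let $\zeta(y)=\Phi^{-1}(\mathbb P(\omega(X)>y))\in[-\infty,\infty]$. Write $\varphi=\Phi'$, and for $c\ge0$ define

$$r_c(s)=\Phi(\zeta(c+s)+s),\qquad A(c)=\tfrac12+\int_0^\infty\varphi(s)r_c(s)\,ds .$$

By Gaussian isoperimetry, enlarging a set by $s$ raises $\Phi^{-1}$ of its measure by at least $s$. Therefore

$$ACC\le2(1-A(0)),\qquad \zeta(y)\ge\zeta(y')+2(y'-y)\quad\text{for }y<y'.\tag{9}$$

It remains to show that $\Phi^{-1}(A(0))\ge L/\sqrt2$.

*Step 3: a differential inequality.* Let $\mathcal U=\varphi\circ\Phi^{-1}$. We use

$$\mathcal U(r)\ge4\varphi(0)\,r(1-r).\tag{10}$$

Indeed, the even function $\varphi(x)-4\varphi(0)\Phi(x)\Phi(-x)$ vanishes at $0$ and $\infty$. On $[0,\infty)$ its derivative is $\varphi$ times a concave function vanishing at $0$. So it first rises and then falls.

Substituting $y=c+s$ shows that $A$ is Lipschitz and that, for almost every $c$,

$$-A'(c)=\varphi(0)\,b-\int_0^\infty s\varphi(s)r_c(s)\,ds+V,$$

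where $b=\Phi(\zeta(c))$ and $V=\int_0^\infty\varphi(s)\,\mathcal U(r_c(s))\,ds$.

Let $\chi(x)$ be the length of the interval $\{s>0:x>-\zeta(c+s)-s\}$. By (9), $\chi$ is nondecreasing and 1-Lipschitz, and $\mathbb P(\chi(X)>s)=r_c(s)$ for almost every $s$. Hence, evaluating at $X$,

$$\mathbb E\,\Phi(\chi)=A(c),\qquad \mathbb E\,\varphi(\chi)=\varphi(0)-\int_0^\infty s\varphi(s) r_c(s)\,ds,\qquad \mathbb E\,\varphi(\chi)\chi'=V.$$

Bobkov's inequality [4] states that $\mathcal U(\mathbb Eh)\le\mathbb E\sqrt{\mathcal U(h)^2+h'^2}$ for Lipschitz $h:\mathbb R\to[0,1]$. Apply it to $h=\Phi\circ\chi$, and use $\sqrt{1+t^2}\le1+t/2$ on $[0,1]$. This gives $\mathcal U(A)\le\mathbb E\varphi(\chi)+V/2$.

Also $r_c\le b$, so (10) gives $V\ge4\varphi(0)(1-b)(A-\frac12)$. Combining these bounds,

$$-A'\ \ge\ \mathcal U(A)+\tfrac12V-(1-b)\varphi(0)\ \ge\ \mathcal U(A)-2\varphi(0)(1-b)(1-A)\ \ge\ b\,\mathcal U(A).$$

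The last step uses (10) and $A\ge\frac12$. Since $A<1$ and $A(\infty)=\frac12$, integration yields

$$\Phi^{-1}(A(0))\ge\int_0^\infty\mathbb P(\omega(X)>c)\,dc\ge L/\sqrt2.\qquad∎$$

### 3.2. A Statistic Shared by Overlapping Densities

Fix $u_0\in(0,\frac12)$. For $\delta\le1$, call $w\in C^2[0,1]$ a *$\delta$-weight* if $|w|,|w'|,|w''|\le\delta$ and $w'=0$ outside $[u_0,1-u_0]$. In Sections 3.2 and 3.3, constants $C$ depend only on $u_0$.

For $\psi\in L^1(0,1)$, put

$$(K_w\psi)(u)=w(u)(\psi(u)-1)+\int_0^1w+\int_0^1(\mathbf 1_{u<v}-v)\,w'(v)\psi(v)\,dv .$$

The map $K_w$ is affine and $2\delta$-Lipschitz on $L^1$. It satisfies $\int K_w\psi=\int w\psi$. For locally Lipschitz $\psi$, it also satisfies $(K_w\psi)'=w\psi'-w'$. Define

$$s_q=(K_w\psi_q)\circ F_q.$$

The choice of $K_w$ makes $s_q$ the first-order expansion of the functional $q\mapsto\int w\psi_q$, as the next lemma shows.

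**Lemma 2.** *Let $p$ be log-concave on $\mathbb R$. Let $q$ satisfy $\psi_q\in L^1$ and $\kappa=KL(q|p)<\infty$. For $X\sim q$, we can write $s_q(X)-s_p(X)=\xi+\xi'$ with*

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le C\delta^2\kappa,\qquad\mathbb E|\xi'|\le C\delta\kappa.$$

*Proof.* By scaling, take $\delta=1$. Let $G=F_p\circ Q_q$ and $\tau=\log(p/q)\circ Q_q$. Then $\psi_q=\psi_p\circ G+\tau$ and $\int\tau=-\kappa$. Moreover,

$$\int_0^1(e^\tau-1-\tau)+p\{q=0\}=\kappa,\qquad 0\le G(u)-\int_0^ue^\tau\le p\{q=0\}.$$

These imply

$$\int_0^1\tau^2\wedge|\tau|\le C\kappa,\qquad \Big|G(u)-u-\int_0^u\tau\Big|\le\kappa.\tag{11}$$

Data processing for the event $\{X\le Q_q(u)\}$ gives

$$2(G(u)-u)^2\le\int_u^{G(u)}\frac{v-u}{v(1-v)}\,dv\le\kappa.\tag{12}$$

Put $b=\psi_p\circ G-\psi_p$. Integrate (4) from $u$ to $G(u)$, splitting at $|v-u|=u_0/2$, and use (12). This gives $|b|\le C(\sqrt\kappa+\kappa)$ on $[u_0,1-u_0]$.

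The formula for $(K_w\psi_p)'$ shows that $Z=(s_q-s_p)\circ Q_q$ equals

$$w(u)\tau(u)+\big[w(G(u))-w(u)\big]+\int_u^{G(u)}\!(w(u)-w(v))\psi_p'(v)\,dv+\int_0^1\!(\mathbf 1_{u<v}-v)\,w'(v)(b+\tau)(v)\,dv .$$

The third term is at most $\kappa$ in absolute value, by (4) and (12). The fourth has mean zero and is $O(\sqrt\kappa+\kappa)$. Thus $|Z|\le|\tau|+C(\sqrt\kappa+\kappa)$, and $\int Z^2\wedge|Z|\le C\kappa$.

By (11) and (12), the second term is $w'(u)\int_0^u\tau+O(\kappa)$. Its integral is $-\int w\tau+O(\kappa)$, so $|\int Z|\le C\kappa$. Take $\xi$ to be $Z\mathbf 1_{|Z|\le1}$ minus its mean, and $\xi'=Z-\xi$. ∎

Now work in $\mathbb R^n$, with $\delta$-weights $w_1,\dots,w_n$ such that $\sum_i\int w_i^2\le1$. For a density $\rho$, let $\rho_i(\cdot|x_{<i})$ be its successive conditional densities. Define

$$S_\rho(x)=\sum_{i=1}^n s_{\rho_i(\cdot|x_{<i})}(x_i),\qquad\Lambda(\rho)=\mathbb E_\rho S_\rho,$$

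where the $i$th term uses $w_i$.

We only use densities $\rho\le e^h\mu$ with $\mu$ log-concave. Their marginals have finite entropy, so all these terms are integrable. By Prékopa's theorem, marginals of log-concave functions are log-concave [7], so the conditionals of $\mu$ are log-concave.

Apply Lemma 2 conditionally in each coordinate. The variables $\xi$ are martingale differences, and the conditional divergences sum in mean to $KL(\rho|\mu)\le h$. Hence

$$\mathbb E_\rho|S_\rho-S_\mu|\le C\delta(1+h).\tag{13}$$

### 3.3. One Step between Log-Concave Densities

Let $U$ be uniform on $(0,1)^n$. The Knothe map $T$ of $\rho$ generates $T(U)\sim\rho$ by applying the conditional quantile functions in turn. Write $\psi_i(u)$ for the function $\psi$ of the $i$th conditional density so reached, evaluated at $u_i$. Almost everywhere,

$$\partial_iT_i=e^{\psi_i},\qquad\log\rho(T(u))=-\sum_i\psi_i(u),\qquad S_\rho(T(u))=\sum_i\big(K_{w_i}\psi_i(u_{<i},\cdot)\big)(u_i).\tag{14}$$

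In particular, $\Lambda(\rho)=\sum_i\mathbb E[w_i(U_i)\psi_i(U)]$.

**Lemma 3.** *Let $\mu$ be log-concave, and let $\rho_0\le e^{h_0}\mu$ and $\rho_1\le e^{h_1}\mu$ have Knothe maps $T^0,T^1$. For $0<t<1$, put $h=(1-t)h_0+th_1$ and $T^t=(1-t)T^0+tT^1$. Then the law $\rho_t$ of $T^t(U)$ satisfies $\rho_t\le e^h\mu$, and for some $J\in[0,h]$:*

*(a) $KL(\rho_t|\mu)\le h-J$;*

*(b) $\mathbb E\,|S_{\rho_t}(T^t)-(1-t)S_{\rho_0}(T^0)-tS_{\rho_1}(T^1)|\le2\delta h$;*

*(c) $|\Lambda(\rho_1)-\Lambda(\rho_0)|\le(1+\varepsilon)\sqrt{2J/(t(1-t))}+C_{t,\varepsilon}\,\delta h$ for every $\varepsilon>0$.*

*Proof.* The map $T^t$ is triangular. Its $i$th coordinate is strictly increasing in $u_i$, with almost everywhere positive derivative. So $\rho_t$ has a density, and $T^t$ is its Knothe map.

Let $j(y)=\log(1-t+te^y)-ty\ge0$ and $\Delta_i=\psi_i^1-\psi^0_i$. Then

$$\psi_i^t=(1-t)\psi_i^0+t\psi_i^1+j(\Delta_i).$$

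By (14) and log-concavity, $\log(\rho_t/\mu)(T^t)\le h-\sum_ij(\Delta_i)$. This proves $\rho_t\le e^h\mu$ and (a), with $J=\mathbb E\sum_ij(\Delta_i)$. Part (b) follows because each $K_{w_i}$ is affine and $2\delta$-Lipschitz.

The function $j$ is convex, with $j(0)=j'(0)=0$ and $j''(0)=t(1-t)$. So $y^2\le2(1+\varepsilon)^2j(y)/(t(1-t))$ near zero, and $|y|\le C_{t,\varepsilon}\,j(y)$ elsewhere. Split $\sum_i\mathbb E[w_i(U_i)\Delta_i]$ accordingly. Cauchy–Schwarz on the first part and $|w_i|\le\delta$ on the second give (c). ∎

Taking $\rho_0=\mu$ and $t=\frac12$ gives

$$|\Lambda(\rho)-\Lambda(\mu)|\le C(1+h)\quad\text{whenever }\rho\le e^h\mu.\tag{15}$$

Apply (13) and (15) to $\mu$ conditioned on either tail of $S_\mu$. We obtain

$$\mu\big(|S_\mu-\Lambda(\mu)|\ge r\big)\le2e^{1-r/C}.\tag{16}$$

Let $M(\mu)$ be the location $m$ of the law of $S_\mu$ under $\mu$. The law of $\Phi(Z/\sqrt2)$ has a bounded density, so (16) gives $|M(\mu)-\Lambda(\mu)|\le C$ for both algorithms.

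**Lemma 4.** *Consider a sequence of dimensions, weights and log-concave densities $\mu$, with $\delta\to0$. Every weak limit $\gamma$ of the law of $S=S_\mu-\Lambda(\mu)$ under $\mu$ is a contraction.*

*Proof.* Let $A_0,A_1$ be compact sets of positive $\gamma$-measure, and let $r$ be the distance between their convex hulls. Put $A_t=(1-t)A_0+tA_1$.

Let $\rho_i$ be $\mu$ conditioned on $S$ lying in the open $\varepsilon$-neighbourhood of $A_i$. Lemma 3 applies with $\limsup h_i\le-\log\gamma(A_i)$.

By Lemma 3(b) and (13), $S$ lies in the closed $2\varepsilon$-neighbourhood $B$ of $A_t$ with $\rho_t$-probability tending to one. Data processing then gives

$$\liminf KL(\rho_t|\mu)\ge-\log\gamma(B).$$

Again by (13), $|\Lambda(\rho_1)-\Lambda(\rho_0)|\ge r-2\varepsilon-o(1)$. So Lemma 3(c) gives $\liminf J\ge t(1-t)(r-2\varepsilon)_+^2/2$. Insert both bounds in Lemma 3(a), and let $\varepsilon\to0$:

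$$\gamma(A_t)\ge\gamma(A_0)^{1-t}\gamma(A_1)^t\,e^{t(1-t)r^2/2}.$$

In particular, $\gamma$ is a log-concave measure. By Borell's theorem [6], it is a point mass or has a log-concave density $p$. In the second case, shrinking intervals $A_0,A_1$ to points shows that $p(x)e^{x^2/2}$ is log-concave. The increasing map from $N(0,1)$ to such a density is 1-Lipschitz, by Caffarelli's theorem [8]. ∎

**Lemma 5.** *Let $\mu,\mu'$ be log-concave on $\mathbb R^n$, with $\alpha=ACC_{ST}(\mu,\mu')>0$.*

*(a) $|M(\mu')-M(\mu)|\le C(1+\log(1/\alpha))$.*

*(b) For each $\varepsilon>0$ there is $\delta_0=\delta_0(\varepsilon,u_0)>0$ such that, if $\delta\le\delta_0$ and $a=ACC(\mu,\mu')\ge\varepsilon$, then $|M(\mu')-M(\mu)|\le\ell(a)+\varepsilon$.*

*Proof.* Part (a) follows from (15), applied twice to $\rho=(\mu\wedge\mu')/\alpha$.

Suppose that (b) fails along a sequence with $\delta\to0$ and $a\to a_\infty\ge\varepsilon$. Subtract $\Lambda(\mu)$ from both $S_\mu$ and $S_{\mu'}$. By (15), (16) and Lemma 4, their respective laws converge along a subsequence to contractions $\gamma,\gamma'$. Their locations also converge, since the tails are uniformly exponential and the limiting quantile functions are continuous.

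Define a single statistic, equal to $S_\mu$ on $\{\mu\ge\mu'\}$ and to $S_{\mu'}$ elsewhere. Applying (13) twice to $\rho$ gives

$$\int|S_\mu-S_{\mu'}|\,(\mu\wedge\mu')\to0.$$

So this statistic has limiting law $\gamma$ under $\mu$, and $\gamma'$ under $\mu'$. Therefore $ACC(\gamma,\gamma')\ge a_\infty$. Lemma 1 gives $|m(\gamma')-m(\gamma)|\le\ell(a_\infty)$, a contradiction. ∎

### 3.4. Heavy Tails

Let $k\le\nu$ be a positive integer, and put $n=d+k$. Every $\pi\in\mathcal C_\nu$ can be written as $W^{-n}$ with $W$ convex. Define its *lift* on $\mathbb R\times\mathbb R^d\times\mathbb R^{k-1}$ by

$$\hat\pi(y,x,\tilde x)=\frac{e^{-yW(x/y)}}{\Gamma(n)}\,\mathbf 1\{y>0,\ \tilde x\in(0,y)^{k-1}\}.$$

The lift is log-concave, because $yW(x/y)$ is convex. Under it, $z=x/y$ has law $\pi$, and $y=G_n/W(z)$ with $G_n$ independent of $z$. The vector $\tilde x/y$ is independent and uniform.

Lifting almost preserves acceptance rates:

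$$ACC_{ST}(\hat\pi,\hat\pi')=ACC_{ST}(\pi,\pi'),\qquad ACC_{MC}(\hat\pi,\hat\pi')\ge ACC_{MC}(\pi,\pi')-2/\sqrt n.\tag{17}$$

For the equality, note that $\hat\pi\wedge\hat\pi'$ is given by the same formula with $W\vee W'$ in place of $W$.

For the inequality, generate $y$ from the common kernel $G_n/(W\wedge W')(z)$. By (7), this changes $\hat\pi$ in TV by at most $\frac1{2\sqrt n}\int\pi\log_+(\pi'/\pi)\le\frac1{2\sqrt n}$. The same holds for $\hat\pi'$.

*Proof of Proposition 1.* We may assume $D_\theta>\varepsilon$. Take $k=1$ if $\theta=0$, and $k=\lfloor\nu\rfloor$ if $0<\theta<1$. If $\theta=1$, take $k$ to be a large fixed multiple of $d$. Then $k/n\to\theta'$, where $D_{\theta'}>D_\theta-\varepsilon$.

For $w\in L^2(0,1)$ with mean $\bar w$, put

$$\|w\|_*^2=\int(w-\bar w)^2+\bar w^2/\theta'.$$

If $\theta'=0$, we require $\bar w=0$ and omit the last term. The ratio $\int w\Delta/\|w\|_*$ equals $D_{\theta'}$ at $w=\Delta-(1-\theta')\bar\Delta$. So we can fix a smooth $w$, with $w'$ compactly supported in $(0,1)$, for which it exceeds $D_\theta-\varepsilon$.

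Order the coordinates as $(y,x,\tilde x)$. Give $y$ the weight $0$, each $x_i$ the weight $w/A_d$, and each $\tilde x_i$ the constant weight $-d\bar w/((k-1)A_d)$. Choose $A_d$ so that $\sum_i\int w_i^2=1$. Then $A_d\sim\sqrt d\,\|w\|_*$ and $\delta=O(d^{-1/2})$.

We evaluate $\Lambda(\hat\pi_0)$. Given $y$, every later coordinate is dilated by $y$, which adds $\log y$ to its $\psi$. These contributions cancel, since the means of the weights sum to zero. What remains is the average over $y$ of $\Lambda$ for the law of $z$ given $y$, with weights $w/A_d$.

The density of $\log G_n$ is at most $\sqrt n$. If $p$ is the density of $\log y$, the law of $z$ given $y$ is therefore at most $e^{h(y)}f^{\otimes d}$, where $h(y)=\log(\sqrt n/p(\log y))$. Now

$$\log y=\log G_n+n^{-1}\sum_i\log f(z_i)$$

has variance $O(1/d)$. Since Gaussians maximise entropy for a given variance, $\mathbb Eh(y)=O(1)$. By (15),

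$$\Lambda(\hat\pi_0)=\frac d{A_d}\int w\psi_f+O(1).$$

The same calculation applies to $g$. So $M(\hat\pi_N)-M(\hat\pi_0)\ge(D_\theta-\varepsilon)\sqrt d$ for large $d$.

Finally, for large $d$ every step satisfies

$$|M(\hat\pi_j)-M(\hat\pi_{j-1})|\le\ell(a_j)+\varepsilon a_j^{-1/2}.$$

When $a_j$ is below a small fixed threshold, this follows from Lemma 5(a) and (17). Above that threshold, it follows from Lemma 5(b), (17) and uniform continuity of $\ell$. Sum over $j$. ∎

## 4. A Matching Construction

Throughout this section, a *step* joins two densities with acceptance rate at least the fixed number $a$.

### 4.1. Two Reductions

**Lemma 6.** *Let $X$ have a log-concave density on $\mathbb R^d$, and let $Y$ be an independent Gamma variable of shape $k\ge1$ and any scale. Then the law of $X/Y$ is in $\mathcal C_k$. If $X\sim f^{\otimes d}$ and $k\le d^3$, then $O(\log d)$ steps in $\mathcal C_k$ join $f^{\otimes d}$ to the law of $X/(G_k/k)$.*

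*Proof.* Let $X$ have density $e^{-V}$, and put $p=d+k$. For some $c>0$, the density of $X/Y$ at $z$ is proportional to

$$\int_0^\infty\Big[t\exp\Big(\frac{V(z/t)+c/t}{p+1}\Big)\Big]^{-(p+1)}dt.$$

The bracket is a perspective function, so it is convex in $(z,t)$. The Borell–Brascamp–Lieb theorem [6, 7] says that $(\int W(z,t)^{-p-1}dt)^{-1/p}$ is convex when $W$ is positive and convex. This proves the first claim.

By (7), $O(\log d)$ steps through the variables $G_j/j$ lead from $j=k$ to $j=d^3$. Since $xf(x)$ has bounded variation, dilation by $y$ changes $f$ by $O(|\log y|)$ in TV. Hence $X/(G_{d^3}/d^3)$ is within $O(d^{-1/2})$ of $X$ in TV. ∎

Call a log-concave density $e^{-V}$ on $\mathbb R$ *regular* if $V$ is finite and smooth, and $V''$ has compact support.

**Lemma 7.** *For each $\varepsilon>0$ there is a regular $\tilde f$ with $\|\psi_f-\psi_{\tilde f}\|_2\le\ell(a)\varepsilon$, such that $\varepsilon\sqrt d+O(1)$ log-concave steps join $f^{\otimes d}$ to $\tilde f^{\otimes d}$.*

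*Proof.* A path $p_s\propto e^{-V_s}$ of length $L=\int\mathrm{sd}_{p_s}(\partial_sV_s)\,ds$ yields a ladder of products with at most $1+\sqrt d\,L/(1-a)$ steps.

Take $V=-\log f$ lower semicontinuous, and let $V_s(x)=\inf_y\{V(y)+s|x-y|\}$. This convex function equals $V$ on an interval, and has slope $\pm s$ outside it. Its derivative in $s$ is almost everywhere the distance from $x$ to that interval. The second moment of this distance under $p_s$ is at most $4s^{-3}\sup f$. So the path over $[s_0,\infty)$ has length $O(s_0^{-1/2})$. Also $p_s\to f$ in TV, so one more step reaches $f^{\otimes d}$.

The function $V_{s_0}$ is Lipschitz. Replace it by its tangent lines outside a large interval, and mollify. The result is regular, and differs from $V_{s_0}$ by at most $\varepsilon'(1+|x|)$, with $\varepsilon'$ as small as we wish. Linear interpolation of the two potentials has length $O(\varepsilon')$.

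This gives the ladder. The bound on $\|\psi_f-\psi_{\tilde f}\|_2$ then follows from Proposition 1 with $\nu=\infty$. ∎

### 4.2. The Rungs

Let $f_0,f_1$ be regular, and put $\Gamma=\psi_{f_1}-\psi_{f_0}$. Define $f_t=e^{-V_t}$ by $\psi_{f_t}=\psi_{f_0}+t\Gamma$, with the median interpolated linearly.

The function $e^{-\psi_{f_t}}$ is a geometric mean of concave functions, so it is concave. It is proportional to $u$ near $0$, and to $1-u$ near $1$. Hence $f_t$ is regular and smooth in $t$, and all the $V_t''$ are supported in one compact set.

We drop the subscript $t$, and write $\mathbb E$ for integration against $f_t$. Define

$$v=(\partial_tQ_{f_t})\circ F_{f_t},\qquad h=\partial_t\log f_t=V'v-v',\qquad c=\mathbb E[V''v^2].$$

Let $H$ be the bounded function with $H'=V''v$ and $\mathbb EH=0$, and put $c_H=\mathbb EH^2$. Since $v'=\Gamma\circ F_{f_t}$, integration by parts gives

$$\mathbb Eh^2=\|\Gamma\|_2^2+c,\qquad\mathbb E[hH]=c.\tag{18}$$

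Product rungs would pay the full Fisher information $\|\Gamma\|_2^2+c$. We remove the term $c$ by making the coordinates dependent. Put

$$U(s,x)=\sup_y\{V(y)+V'(y)(x-y)-sH(y)\},$$

which is jointly convex. Fix $s_0>0$ with $s_0\sup|\Gamma|\le\frac12$. For $\eta>0$, define

$$\mu_{t,\eta}(x)\propto\int_{-s_0}^{s_0}\exp\Big(-\sum_{i=1}^dU(s,x_i)-\tfrac12d\eta s^2\Big)\,ds.\tag{19}$$

This density is log-concave, by Prékopa's theorem.

**Lemma 8.** *Let $t_d,t_d'\in[0,1]$, with $t_d\to t$ and $\sqrt d\,(t_d'-t_d)\to b$. Under $\mu_{t_d,\eta}$,*

$$\log(\mu_{t_d',\eta}/\mu_{t_d,\eta})\Rightarrow N(-b^2J_t/2,\ b^2J_t),\qquad\text{where }J_t\le\|\Gamma\|_2^2+\eta.$$

*Also, for fixed $t$ and $\eta$, $O(1)$ log-concave steps join $f_t^{\otimes d}$ to $\mu_{t,\eta}$.*

*Proof.* The expression defining $U$ has $y$-derivative $V''(y)(x-y-sv(y))$. For $|s|\le s_0$, it is therefore maximised at the unique $y$ with $x=y+sv(y)$. It follows that

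$$U(0,x)=V(x),\qquad\partial_sU=-H(y),\qquad\partial_s^2U=\frac{V''(y)v(y)^2}{1+sv'(y)},$$

and $\partial_s^3U$ is uniformly bounded.

Let $P=f_{t_d}^{\otimes d}$, $\xi_H=d^{-1/2}\sum_iH(x_i)$ and $\xi_h=d^{-1/2}\sum_ih(x_i)$. Under $P$, the pair $(\xi_H,\xi_h)$ is asymptotically a centred Gaussian.

Substitute $s=\tau/\sqrt d$ in (19), and divide by $P(x)$. The exponent becomes $\tau\xi_H-(c+\eta)\tau^2/2+o_P(1)$, uniformly for bounded $\tau$. By convexity it never exceeds $\tau\xi_H-\eta\tau^2/2$. So its exponential has $\tau$-integral

$$\sqrt{2\pi/(c+\eta)}\ \exp\Big(\frac{\xi_H^2}{2(c+\eta)}\Big)+o_P(1).\tag{20}$$

To find the normalising constant, put $Z(s)=\int e^{-U(s,x)}dx$. This is log-concave, with $Z(0)=1$, $Z'(0)=0$ and $Z''(0)=c_H-c$. Thus $Z\le1$ and $c_H\le c$. By dominated convergence, the $P$-mean of the $\tau$-integral is

$$\int Z(\tau/\sqrt d)^d\,e^{-\eta\tau^2/2}\,d\tau\to\sqrt{2\pi/(c+\eta-c_H)}.$$

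This is also the mean of the weak limit of (20). By Le Cam's first and third lemmas [23, Chapter 6], $P$ and $\mu_{t_d,\eta}$ are mutually contiguous. Under $\mu_{t_d,\eta}$, the limit of $(\xi_H,\xi_h)$ is the previous Gaussian tilted by (20). The tilt adds $\mathrm{Cov}(\cdot,\xi_H)^2/(c+\eta-c_H)$ to the variance of any linear form.

Now change $t_d$ to $t_d'$. By Taylor expansion, $\log P$ changes by $b\xi_h-b^2\mathbb Eh^2/2+o_P(1)$, so the two products are mutually contiguous. Since $\mathbb E\,\partial_tH=-\mathbb E[hH]$, the statistic $\xi_H$ changes by $-bc+o_P(1)$. With $r=c/(c+\eta)$, equations (18) and (20) give

$$\log(\mu_{t_d',\eta}/\mu_{t_d,\eta})=b(\xi_h-r\xi_H)-\tfrac12b^2J_t+o_P(1),\qquad J_t=\|\Gamma\|_2^2+(1-r)c.$$

The tilted variance of $\xi_h-r\xi_H$ is

$$\big(\|\Gamma\|_2^2+c-2rc+r^2c_H\big)+r^2(c+\eta-c_H)=J_t.$$

Since $(1-r)c\le\eta$, the first claim follows.

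The normalised ratios (20) are uniformly integrable. So $TV(\mu_{t,\eta},\mu_{t,\eta'})$ converges to the TV distance between the corresponding tilted Gaussians. This includes $\eta'=\infty$, with $\mu_{t,\infty}=f_t^{\otimes d}$. These Gaussians vary continuously in TV with $1/\eta'\in[0,1/\eta]$. A fixed finite grid of values of $\eta'$ proves the second claim. ∎

*Proof of Proposition 2.* By Lemma 7, we may take $f$ and $g$ regular.

Suppose first that $\theta<1$. Fix $\lambda>\theta/(1-\theta)$ and put $k=\lambda d$, so that $\mathcal C_k\subset\mathcal C_\nu$ for large $d$. Define $\sigma$ by $\log\sigma=-\bar\Delta/(1+\lambda)$. Take $f_0=f$, and let $f_1$ be $g$ dilated by $\sigma$. Then $\Gamma=\Delta+\log\sigma$.

The rung at time $t$ is the law of $X_t/Y_t$, where

$$X_t\sim\mu_{t,\eta}\quad\text{and}\quad Y_t=\sigma^tG_k/k$$

are independent. By Lemmas 6 and 8, these rungs lie in $\mathcal C_k$, and $O(\log d)$ steps join those at $t=0,1$ to the required ends.

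Divide $[0,1]$ into $\lceil\sqrt d/b\rceil$ equal parts. For adjacent times, the log-likelihood ratio of $Y_t$ tends to $N(-s^2/2,s^2)$ with $s^2=b^2\lambda\log^2\sigma$. Along any convergent sequence of times, the log-likelihood ratio of the pair $(X_t,Y_t)$ therefore tends to $N(-s^2/2,s^2)$, where now

$$s^2\le b^2\big(\|\Delta+\log\sigma\|_2^2+\lambda\log^2\sigma+\eta\big)=b^2\big(D^2_{\lambda/(1+\lambda)}+\eta\big).$$

As in [1], this limit gives acceptance rates $2\Phi(-s/\sqrt2)$ for MCMCMC and $2\Phi(-s/2)$ for ST. Passing to $X_t/Y_t$ cannot decrease them.

So if $b^2(D^2_{\lambda/(1+\lambda)}+\eta)<\ell(a)^2$, compactness of $[0,1]$ shows that all the rates eventually exceed $a$. Let $\eta\downarrow0$ and $\lambda\downarrow\theta/(1-\theta)$.

If $\theta=1$, use the same argument with $\sigma=1$ and $Y_t\equiv1$. All rungs are then log-concave. ∎

## 5. A Pure Change of Scale

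*Proof of Theorem 2.* Translating the fixed point of $x\mapsto\sigma x+b$ to the origin, we may assume $b=0$.

For the upper bounds, take $X\sim f^{\otimes d}$, and use the laws of $\sigma^tX/(G_\nu/\nu)$ for $0\le t\le1$. By (7), $O(\sqrt\nu)$ steps suffice for this path. Lemma 6 joins it to the ends in $O(\log d)$ steps.

For the lower bounds, it suffices by (3) to show that every ladder has $\Xi\ge c(\sqrt\nu+\log d)$. Lift the ladder as in Section 3.4, with $k=\lfloor\nu\rfloor$. Let $Y_j$ be the first coordinate under $\hat\pi_j$, with mean $m_j$ and standard deviation $s_j$.

The density of $Y_j$ is $y^{k-1}$ times a log-concave function. It follows that $s_j\le m_j/\sqrt k$ [5], and that this density is at most $1/s_j$ [17, Lemma 5.5].

At the cold end, $Y_0=G_n\prod_if(z_i)^{1/n}$ with $z\sim f^{\otimes d}$. Thus

$$1+s_0^2/m_0^2=(1+1/n)\,(1+O(n^{-2}))^d=1+O(1/d).$$

At the hot end, $m_N=\sigma^{-d/n}m_0$, where $\frac12\le d/n\le1$.

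By (17), the laws of $Y_{j-1}$ and $Y_j$ share mass at least $a_j$. Their normalised common part has mean within $s_i/\sqrt{a_j}$ of $m_i$, for $i=j-1,j$. It has variance at most $s_{j-1}^2/a_j$, and density at most $1/(a_js_j)$. A density bounded by $K$ has variance at least $1/(12K^2)$. Therefore

$$|m_j-m_{j-1}|\le\frac{s_{j-1}+s_j}{\sqrt{a_j}},\qquad s_j\le\sqrt{12}\,a_j^{-3/2}s_{j-1}.\tag{21}$$

Iterating gives $s_j\le s_0e^{C\Xi}$, and then $|m_N-m_0|\le2s_0\Xi e^{C\Xi}$. Hence $\Xi\ge c\log d$.

If some $a_j<4/k$, then $\Xi\ge\sqrt k/2$. Otherwise, (21) and $s_j\le m_j/\sqrt k$ give $|\log(m_j/m_{j-1})|\le3/\sqrt{ka_j}$. Summing gives $\Xi\ge\sqrt k\,|\log\sigma|/6$. ∎

## 6. Discussion and Future Work

### 6.1. The Cost of a Reset

The bounds on $N_d(a)$ concern stationary acceptance rates alone, so they hold whatever sampler is used within the rungs. The interpretation of $R_d$ as a round-trip time uses exact resets, and does not count their cost.

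The rungs (19) require only a one-dimensional integral, but designing them requires knowledge of both marginals. They show what is attainable, and we do not propose them as a general-purpose algorithm.

### 6.2. Other Targets and Rungs

Our ends are log-concave products, so the results describe tempering within a single mode. Lemma 5 holds for arbitrary log-concave densities, but we have no matching construction for general dependent ends.

The restriction $\nu\ge1$ is used to make the lift log-concave. We do not know whether the constants in Theorem 1 change for $0<\nu<1$.
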